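# A NOTE ON THE WORST-CASE NUMBER OF PIECES IN DECISION RULES FOR STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider an $N$-stage stochastic linear program with independent random right-hand sides. Suppose that at most $r$ linear combinations of the decisions pass from one stage to the next, and that each right-hand side after the second takes at most $K$ values. For fixed $N$, $r$ and a fixed, sufficiently large stage size, the worst-case number of affine functions needed in an exactly optimal second-stage decision rule is shown to be of order
$$K^{\,r^{N-2}-1},$$
although only $K^{N-2}$ scenarios follow the second stage. The upper bound is met by a continuous rule. The lower bound holds with matrices and costs independent of $K$. If the matrices and costs are fixed and rational and the $K$ outcomes are equally likely, then $O(K^{(r-1)(N-2)})$ affine functions suffice, and this order is sharp for $r=2$.

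---

This note determines how many linear pieces an optimal decision rule can need when the later right-hand sides of a stochastic program are independent and discrete. Walkup and Wets [11] proved that two-stage programs have continuous piecewise linear optimal rules. They also gave a three-stage inventory problem whose optimal rule follows a parabola, contradicting a theorem of Charnes and Kirby [4]. They ended by observing that this theorem is trivially true for finite distributions, since finitely many values can always be interpolated.

The question is no longer trivial if, as in their two-stage theorem, the rule must be optimal for every second-stage right-hand side, and only the later right-hand sides are discrete. We show that with $N$ stages of fixed, sufficiently large size, $r$ state variables and $K$ outcomes per stage, the worst-case number of pieces has order $K^{r^{N-2}-1}$. The exponent vanishes exactly when $N=2$, the case of their theorem, or $r=1$. It is $1$ when $N=3$ and $r=2$, the dimensions of their example. Further stages raise it to $3,7,15,\dots$, while the number of scenarios grows only as $K^2,K^3,K^4,\dots$.

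Consider the $N$-stage stochastic program with recourse with right-hand sides random:

$$
\begin{gathered}
\min\ c_1x_1+E\{\min\ c_2x_2+\cdots+E\{\min\ c_Nx_N\}\cdots\}\\
W_1x_1=\xi_1,\qquad T_tx_{t-1}+W_tx_t=\xi_t\quad(2\le t\le N),\qquad x_t\ge0.
\end{gathered}\tag{1}
$$

Here $\xi_1$ and the $c_t,T_t,W_t$ are fixed, and each $W_t$ has at most $m$ rows and $n$ columns. The vectors $\xi_2,\dots,\xi_N$ are independent. For $t\ge3$, the vector $\xi_t$ takes at most $K$ values and $T_t$ has rank at most $r$, where $r\ge1$. The distribution of $\xi_2$ is arbitrary. Put $Q_{N+1}=0$ and

$$
\begin{aligned}
V_t(b)&=\inf\{c_tx+Q_{t+1}(x): W_tx=b,\ x\ge0\}&&(t\ge2),\\
Q_t(x)&=E\,V_t(\xi_t-T_tx)&&(t\ge3).
\end{aligned}\tag{2}
$$

We assume that no $V_t$ takes the value $-\infty$. All of these assumptions are understood whenever (1) is mentioned. Each $V_t$ is the value function of a finite linear program. Thus it is finite on a convex polyhedron $D_t$, it is convex and continuous there, and the infimum in (2) is attained on $D_t$.

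An *optimal second-stage rule* assigns to every $b\in D_2$ a minimizer $x(b)$ in the definition of $V_2(b)$. The decision taken is $x(\xi_2-T_2x_1)$. Rules for later stages are second-stage rules of shorter programs. A function *has at most $p$ pieces* if there are $p$ affine functions such that it agrees with one of them at each point of its domain. Write
$$\mu=1+r+\cdots+r^{N-3},\qquad\text{so that}\qquad (r-1)\mu=r^{N-2}-1,$$
with $\mu=0$ when $N=2$.

**THEOREM 1.** *Let $B=m2^n+1$. The program (1) has a continuous optimal second-stage rule with at most $2^{n+1}(BK)^{r^{N-2}-1}$ pieces. The function $V_2$ has at most $2^{n+r}(BK)^{r\mu}$ pieces on $D_2$.*

*Proof.* Fix a stage $t\ge2$. Write $W,V,D$ for $W_t,V_t,D_t$, and put $\varphi(x)=c_tx+Q_{t+1}(x)$. For $b\in D$ let $x(b)$ be the lexicographically least minimizer in (2). Its first coordinate is the value of a linear program with constraints $Wx=b$, $x\ge0$, $\varphi(x)\le V(b)$. The value of a linear program is continuous in its right-hand side on the set where it is finite, so this coordinate is continuous on $D$. Fixing it and repeating the argument shows that $x(\cdot)$ is continuous.

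A *face* of a finite family of hyperplanes is a nonempty set obtained by prescribing, for each hyperplane, either the hyperplane itself or one of its open sides. A *flat* is a nonempty intersection of members of the family, the whole space included. The family *resolves* a function if on each face the function is affine or identically $+\infty$.

Suppose $Q_{t+1}$ is resolved by $\ell=\ell_{t+1}$ hyperplanes with normals in the row space of $T_{t+1}$. For $t=N$ we take $\ell=0$. Let $\mathcal H$ consist of these and the coordinate hyperplanes. A nonempty intersection of some of the $\ell$ hyperplanes is the intersection of at most $r$ of them. Hence $\mathcal H$ has at most $2^n(\ell+1)^r$ flats. Let $L(b)$ be the smallest flat containing $x(b)$. The face containing $x(b)$ is open in $L(b)$, and on this face $x\ge0$ and $\varphi$ is affine.

(A) *$W$ is one-to-one on $L(b)$.*

Otherwise the face contains two points $x(b)\pm d$ with $d\ne0$ and $Wd=0$. One of them has a lexicographically smaller value of $(\varphi(x),x)$, which is impossible.

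For a flat $L$ on which $W$ is one-to-one, let $x_L:WL\to L$ be the affine inverse. Thus $x(b)=x_{L(b)}(b)$. Now write the image $WL$ of every flat as an intersection of at most $m$ hyperplanes, and let $\mathcal H'$ be the family of all these hyperplanes.

(B) *$\mathcal H'$ resolves $V$. On each face $U$ of $\mathcal H'$ that meets $D$, we have $V=\varphi\circ x_L$ for a single flat $L$, and $x_L(U)$ lies in one face of $\mathcal H$.*

Each set $WL$ either contains $U$ or misses it. Suppose $x_L$ is defined on $U$, and let $H\in\mathcal H$. Then $x_L(b)\in H$ if and only if $b\in W(L\cap H)$, which holds for all $b\in U$ or for none. The convex set $x_L(U)$ therefore lies in one face of $\mathcal H$. So either $x_L$ is feasible with finite affine cost throughout $U$, or it is feasible with finite cost nowhere on $U$. By (A), the restriction of $V$ to $U$ is identically $+\infty$ or is the minimum of finitely many such affine costs. In the latter case it is both concave and convex, hence affine, and it coincides with one of them. This proves (B).

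It follows that $Q_t$ is resolved by the hyperplanes among the sets $\{x:\xi-T_tx\in H\}$, where $H\in\mathcal H'$ and $\xi$ is a value of $\xi_t$. Their normals lie in the row space of $T_t$. Consequently

$$\ell_t+1\le BK(\ell_{t+1}+1)^r,\qquad\text{and so}\qquad \ell_3+1\le(BK)^\mu. \tag{3}$$

From now on let $t=2$. A family of $\ell$ hyperplanes whose normals span at most $r$ dimensions has at most $(2\ell+1)^r$ faces. This follows by induction, since adding a hyperplane increases the count by at most twice the number of faces induced on it. Thus $\mathcal H$ has at most $2^n(2\ell+1)^r$ faces in the nonnegative orthant. By (A), the face containing $x(b)$ determines an affine formula for $V(b)$. With (3) this gives the bound for $V_2$.

To bound the rule we must save a factor of order $\ell$. Call $L(b)$ *essential* if $WL(b)\supset D$. The points of $D$ outside all sets $WL$ that do not contain $D$ are dense in $D$, and at these points $L(b)$ is essential. By continuity, the maps $x_L$ with $L$ essential suffice to describe the rule on all of $D$.

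(C) *Suppose $L(b)$ and $L(b')$ are essential and have the same direction space $Z$. If $\varphi$ has the same slope along $Z$ at $x(b)$ as at $x(b')$, then $L(b)=L(b')$.*

Write $x=x(b)$ and $x'=x(b')$. Since $b,b'\in WL(b)$, there is $v\in Z$ with $Wv=b'-b$. Put $d=x'-x-v$, so that $Wd=0$. Let $\kappa$ be the common derivative of $\varphi$ in the direction $v$, and put $\Delta=\varphi(x')-\varphi(x)-\kappa$. We have

$$
x+\varepsilon d=(1-\varepsilon)\Big(x-\frac{\varepsilon v}{1-\varepsilon}\Big)+\varepsilon x',\qquad
x'-\varepsilon d=(1-\varepsilon)\Big(x'+\frac{\varepsilon v}{1-\varepsilon}\Big)+\varepsilon x .
$$

For small $\varepsilon>0$ the points in large parentheses lie in the faces containing $x$ and $x'$. Hence $x+\varepsilon d$ is feasible for $b$, and $x'-\varepsilon d$ is feasible for $b'$. Convexity gives
$$\varphi(x+\varepsilon d)\le\varphi(x)+\varepsilon\Delta,\qquad \varphi(x'-\varepsilon d)\le\varphi(x')-\varepsilon\Delta .$$
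If $d\ne0$, one of the vectors $\pm(\Delta,d)$ is lexicographically negative, contradicting the choice of $x$ or of $x'$. So $d=0$ and $x'\in L(b)$, which proves (C).

Now classify the essential flats $L(b)$ by the support $J$ of $x(b)$. Consider the normals of those of the $\ell$ hyperplanes that pass through $x(b)$. If they have rank less than $r$, then $L(b)$ is determined by $J$ and at most $r-1$ hyperplanes. If they have rank $r$, then
$$Z=\{x:\ T_3x=0,\ x_j=0\text{ for }j\notin J\}.$$
Along this space $Q_3$ is constant and $\varphi$ has slope $c_2$, so by (C) there is at most one such flat for each $J$. The number of essential flats is therefore at most $2^n\big((\ell+1)^{r-1}+1\big)$. Together with (3) this completes the proof. ∎

For $N=2$ this is the conclusion that Walkup and Wets drew from their Basis Decomposition Theorem [12]. For larger $N$ the estimate (3) looks wasteful, since it allows essentially every vertex at one stage to create a new hyperplane at the preceding stage. The main result of this note is that this can happen at all stages at once.

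**THEOREM 2.** *Let $r\ge2$ and $N\ge3$. Let*
$$\text{(a)}\quad k=\Big\lfloor\frac K{2r-1}\Big\rfloor\qquad\text{or}\qquad\text{(b)}\quad k=\Big\lfloor\frac K{24\,r^{N-1}}\Big\rfloor,$$
*and suppose $k\ge1$. There is a program (1) with $m=6r$, $n=9r$ and $\xi_2$ uniformly distributed on a segment, such that:*

- *every feasible sequence of decisions can be continued after every outcome;*
- *every second-stage rule that is optimal with probability 1 has at least $k^{r^{N-2}-1}$ pieces;*
- *$V_2$ has at least $k^{r\mu}$ pieces on the segment.*

*In case (a) the matrices depend on $K$ and $N$, and every such rule also has at least $2^{r^{N-3}}$ pieces. In case (b) only the right-hand sides and their distributions depend on $K$.*

Case (b) shows that both exponents of Theorem 1 are exact as $K\to\infty$, even for one fixed set of matrices and costs. Case (a) is uniform in $N$. It shows that for fixed $r\ge2$, $K\ge2r-1$, $m\ge6r$ and $n\ge9r$, the logarithm of the worst-case number of pieces has exact order $r^N$.

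As in the example of [11], the construction divides an amount between two facilities. Here the facilities are identical, and a small reward is attached to the difference between their shares. Let $\mathcal D$ be the class of convex piecewise linear functions on the real line that have only negative slopes and a finite nonempty set of breakpoints. Write $C(f)$ for the set of breakpoints of $f$.

**LEMMA.** *Let $f,g\in\mathcal D$ and $\theta>0$, and put*
$$z(s)=\theta^{-1}\operatorname{dist}\big(s,\,2C(f)\big).$$
*If $\varepsilon>0$ is small enough, then for every real $s$ the problem*

$$G(s)=\min_u\ f\Big(\frac{s-\theta u}2\Big)+f\Big(\frac{s+\theta u}2\Big)+\varepsilon g(u) \tag{4}$$

*has the unique solution $u=z(s)$. Moreover $G\in\mathcal D$ and*

$$C(G)=C(z)\cup z^{-1}(C(g)). \tag{5}$$

*Proof.* Let $\sigma$ be the least jump in the slope of $f$, and let $\Gamma=\max|g'|$. Take $\varepsilon$ so small that $\varepsilon\Gamma/\theta$ is less than both $\sigma/2$ and $\min|f'|$.

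The sum of the first two terms in (4) is an even convex function of $u$. It equals $2f(s/2)$ for $|u|\le z(s)$. For $u>z(s)$ a breakpoint lies between the two shares, so its slope is at least $\theta\sigma/2$. The whole objective is therefore strictly decreasing up to $z(s)$ and strictly increasing afterwards. Hence
$$G(s)=2f(s/2)+\varepsilon g(z(s)).$$

The function $G$ is convex, being a partial minimum of a convex function, and its slopes are negative by the choice of $\varepsilon$. At a point of $2C(f)$ its slope jumps by at least $\sigma-2\varepsilon\Gamma/\theta>0$. At the other breakpoints of $z$, the term $2f(s/2)$ is locally affine and $g\circ z$ has a strict local minimum, so $G$ has a breakpoint. Near any remaining point, $f(s/2)$ and $z$ are affine and $z$ is not constant. This proves (5). ∎

*Proof of Theorem 2.* For $u=(u_0,\dots,u_{r-1})$, let $\Lambda(\theta)$ consist of the $2r-1$ linear forms
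$$\tfrac12(u_{j-1}-\theta u_j),\qquad \tfrac12(u_{j-1}+\theta u_j)\qquad(1\le j\le r-1),\qquad\text{and}\qquad u_{r-1}.$$
The first stage of the example is vacuous. At each stage $t\ge2$ a vector $u^t\in\mathbb R^r$ is chosen subject to

$$u^2_0=s,\qquad u^t_0=\lambda_t(u^{t-1})-\alpha_t\quad(t\ge3). \tag{6}$$

Here $s$ is uniform on a bounded interval $I$, and $(\lambda_t,\alpha_t)$ is a random element of $\Lambda(\theta_t)\times A_t$. These random elements are independent. The interval $I$, the numbers $\theta_t>0$ and the finite sets $A_t$ will be specified below. The only cost is $h_N(u_0^N)$, where $h_N(s)=\max\{-s,-2s\}$.

The probabilities are chosen backwards. Suppose the optimal expected cost given $u^t_0=s$ is a function $h_t\in\mathcal D$. Put

$$f_t(s)=\sum_{\alpha\in A_t}h_t(s-\alpha),\qquad\text{so that}\qquad C(f_t)=C(h_t)+A_t. \tag{7}$$

Let $z_t$ be the map of the Lemma for $f_t$ and $\theta_t$. Put $g_1=f_t$. For $j=1,\dots,r-1$, let $g_{j+1}$ be the function $G$ obtained from $f=f_t$ and $g=g_j$. Substituting these minimizations into one another gives
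$$g_r(u_0)=\min_{u_1,\dots,u_{r-1}}\ \sum_{\lambda\in\Lambda(\theta_t)}\ \sum_{\alpha\in A_t}\omega_\lambda\,h_t(\lambda(u)-\alpha)$$
with positive weights $\omega_\lambda$. Give the outcome $(\lambda,\alpha)$ a probability proportional to $\omega_\lambda$. Then $h_{t-1}$ is a positive multiple of $g_r$ and belongs to $\mathcal D$. The optimal decision at stage $t-1$ is unique and satisfies $u_j=z_t(u_{j-1})$. In particular

$$u^2_{r-1}=z_3^{\,r-1}(s), \tag{8}$$

where the exponent denotes iteration.

To put the example in the form (1), impose the bounds $-\rho_t\le u^t_j\le\rho_t$. For $t\ge3$, replace the equation in (6) by

$$\beta_\lambda\le u^t_0-\lambda(u^{t-1})\le\beta'_\lambda\qquad(\lambda\in\Lambda(\theta_t)). \tag{9}$$

For the outcome $(\lambda,\alpha)$ set $\beta_\lambda=\beta'_\lambda=-\alpha$, and give all other forms the limits $-2\rho_t$ and $2\rho_t$. Choose $\rho_2$ to bound the optimal $u^2$ for all $s\in I$. Then choose $\rho_t$ successively to bound every $|\lambda(u^{t-1})|$, every $|\lambda(u^{t-1})-\alpha|$ and the optimal $u^t$, for all $u^{t-1}$ within its bounds. (At stage $N$ the unused coordinates may be taken to be zero.)

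With these choices the constraints (9) for the unselected forms hold automatically. Feasible decisions can always be continued, and the optimal costs and the decision (8) are unchanged. The final cost is represented by a variable bounded below by $-u_0^N$ and $-2u_0^N$. After splitting free variables and adding slacks, each stage has at most $6r$ rows and $8r+2\le9r$ columns. Only right-hand sides are random, stage $t$ has at most $(2r-1)|A_t|$ outcomes, and $T_t$ has rank at most $r$.

We shall use the following observation. Suppose $z_3^{\,r-1}$ maps each of $p$ disjoint subintervals of $I$ affinely onto the same nondegenerate interval. Then the $p$ affine maps are distinct. By (8), any rule that is optimal for almost every $s$ has at least $p$ pieces.

In case (a), choose $A_t$ with $k$ elements so that $C(f_t)$ consists of $k|C(h_t)|$ distinct positive points. Put $a_t=2|C(f_t)|$, and let $I_t=(0,R)$ be an interval containing $2C(f_t)$. Take $\theta_t$ so small that the $a_t$ intervals
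$$(e-\theta_tR,\ e),\qquad(e,\ e+\theta_tR)\qquad(e\in2C(f_t))$$
are disjoint and lie in $I_t$. Then $z_t$ maps each of them affinely onto $I_t$. By (5), $g_r$ has at least $a_t^{r-1}|C(f_t)|=a_t^r/2$ breakpoints in $I_t$. Thus $a_N=2k$ and $a_{t-1}\ge ka_t^r$, whence
$$a_3\ge2^{r^{N-3}}k^\mu.$$
Take $I=I_3$. The map $z_3^{\,r-1}$ takes $a_3^{r-1}$ disjoint subintervals affinely onto $I$, and $h_2$ has at least $a_3^r/2$ breakpoints in $I$. This proves case (a).

In case (b), take all $\theta_t=1$, so that the matrices are fixed. The map $z_t$ no longer magnifies. We compensate by placing breakpoints on many scales at once.

By (5) and (7),
$$|C(G)|\le2|C(f)|\,(1+|C(g)|),\qquad |C(f_t)|\le K|C(h_t)|$$
whenever $|A_t|\le K$. So there is an integer $M\ge K$, depending only on $K,r,N$, that bounds the number of breakpoints of every function in the construction, however such sets $A_t$ are chosen. Put
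$$\delta=1/M,\qquad q=6r^{N-2},\qquad I=[0,1],\qquad A_t=\{j\delta^i:\ 1\le j\le2k,\ 1\le i\le q\}.$$
The number of outcomes is at most $(2r-1)\,2kq<K$.

Let $0\le w\le q$ be an integer. Say that a set has property $P(w,p)$ if, for every integer $i$ with $0\le i\le q-w$, it contains $p$ points of $[0,\delta^i]$ at mutual distances at least $\delta^{i+w}$. The set $C(h_N)=\{0\}$ has $P(0,1)$. In the following three statements all first arguments of $P$, and $w+2$, are assumed not to exceed $q$.

(i) *If $C(h_t)$ has $P(w,p)$, then $C(f_t)$ has $P(w+2,2kp)$.*

Take $p$ points of $C(h_t)$ in $[0,\delta^{i+1}]$ at distances at least $\delta^{i+w+1}$. Add to them the shifts $j\delta^{i+w+2}$ for $1\le j\le 2k$. Since $2k\delta\le1$, the resulting points lie in $[0,\delta^i]$ and are at distances at least $\delta^{i+w+2}$.

(ii) *Suppose $C(f_t)$ has $P(w,2a)$ with $a\ge1$, and let $0\le i\le q-w-2$. Put $\eta=\delta^{i+w+2}$. Then $[0,\delta^i]$ contains $a$ intervals, at mutual distances at least $\eta$, each of which $z_t$ translates onto $[0,\eta]$.*

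Take $2a$ points of $C(f_t)$ in $[0,\delta^{i+1}]$ at distances at least $\delta^{i+w+1}$, and double them. The doubled points lie in $[0,\delta^i]$. The set $2C(f_t)$ has at most $M$ points. So between any two consecutive doubled points it has a gap $(e,e')$ of length at least $2\delta^{i+w+1}/M=2\eta$. On $[e,e+\eta]$ we have $z_t(s)=s-e$. There are at least $2a-1\ge a$ such intervals, and the second halves of the gaps separate them.

(iii) *If $C(f_t)$ has $P(w,2a)$ and $C(g_j)$ has $P(w',p)$, then $C(g_{j+1})$ has $P(w+2+w',ap)$.*

Take $p$ points of $C(g_j)$ in $[0,\eta]$ at distances at least $\eta\delta^{w'}$. Their translates into the intervals of (ii) have the required spacing, and by (5) they belong to $C(g_{j+1})$.

Now define
$$w_N=2,\quad a_N=k,\qquad w_{t-1}=r(w_t+2),\quad a_{t-1}=ka_t^r.$$
Since $w_{t-1}+4\le r(w_t+4)$, we have $w_t\le q$ for all $t\ge2$. By (i), $C(f_N)$ has $P(w_N,2a_N)$. If $C(f_t)$ has $P(w_t,2a_t)$, then $r-1$ applications of (iii) show that $C(h_{t-1})$ has $P(w_{t-1}-2,a_t^r)$. For $t\ge4$, statement (i) then shows that $C(f_{t-1})$ has $P(w_{t-1},2a_{t-1})$.

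We arrive at $a_3=k^\mu$, and $h_2$ has at least $k^{r\mu}$ breakpoints in $I$. Those produced above are positive and less than $1$, so $h_2$ has at least that many pieces on $I$. Finally apply (ii) at $t=3$ with
$$i=0,\ w_3+2,\ \dots,\ (r-2)(w_3+2).$$
It follows that $z_3^{\,r-1}$ translates $a_3^{r-1}=k^{r^{N-2}-1}$ disjoint subintervals of $I$ onto one interval. This proves case (b). ∎

The probabilities in these examples are very unequal. One may ask whether this is necessary, since discrete distributions often arise by sampling. For fixed rational data, $r\ge2$ and four or more stages, equal probabilities do give a strictly smaller order.

**THEOREM 3.** *Fix $N$ and rational $c_t,T_t,W_t$ in (1). There is a constant $\gamma$ with the following property. If the probabilities of $\xi_3,\dots,\xi_N$ are multiples of $1/K$, and $S=K^{N-2}$, then the continuous rule of Theorem 1 has at most $\gamma S^{r-1}$ pieces and $V_2$ has at most $\gamma S^r$ pieces. The values of the right-hand sides may be arbitrary real vectors.*

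*Proof.* We may assume $N\ge3$. Call an object *fixed* if it does not depend on $K$ or on the distributions. We claim that the construction in Theorem 1 can be carried out so that, for $t\ge3$, two things hold:

- the hyperplanes resolving $Q_t$ have normals in a fixed finite set of rational vectors;
- on each face where $Q_t$ is finite it has the form $\pi x+\text{const}$, where $\pi$ lies in a fixed bounded part of the row space of $T_t$, and $d_tK^{N-t+1}\pi$ is integral for a fixed positive integer $d_t$.

The induction starts from $Q_{N+1}=0$. If the claim holds for $Q_{t+1}$, the direction spaces $Z$ of the flats of $\mathcal H$ belong to a fixed finite family of rational subspaces. The same is true of their images $W_tZ$, so the normals of $\mathcal H'$ can be chosen from a fixed finite rational set.

For each $Z$ on which $W_t$ is one-to-one, fix a rational matrix $R_Z$ such that $R_ZW_t$ is the identity on $Z$. Then $x_L(b)=R_Zb+\text{const}$. By (B), on each face where it is finite,

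$$V_t(b)=(c_t+\pi)R_Zb+\text{const}. \tag{10}$$

The slopes of $Q_t$ are averages of vectors $-(c_t+\pi)R_ZT_t$, with weights that are multiples of $1/K$. This proves the claim.

For $Q_3$ there are thus $O(S^r)$ possible vectors $\pi$, since each is determined by at most $r$ of its coordinates. By continuity, $V_2$ is described by the formulas (10) from those faces that are open relative to $D_2$. These affine functions support $V_2$, so two with the same linear part are equal. Hence $V_2$ has $O(S^r)$ pieces.

Now consider the essential flats with a given direction space $Z$. If $\dim T_3Z=r$, none of the hyperplanes resolving $Q_3$ contains such a flat, so it is one of at most $2^n$ coordinate subspaces. Otherwise the restriction of $\pi$ to $Z$ is determined by its values at no more than $r-1$ fixed rational vectors, and each value has $O(S)$ possibilities. By (C), each restriction accounts for at most one essential flat. Since $Z$ ranges over a fixed finite family, the rule has $O(S^{r-1})$ pieces. ∎

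For $r=2$ this bound on the rule is attained by a discrete version of the inventory problem in [11]. Divide an amount $s$ into stocks $y_1$ and $y_2$. At each stage $t\ge3$, subtract from both stocks the same demand, uniform on $\{0,1,\dots,K-1\}\cdot K^{t-3}$. The total demand is then uniform on $\{0,\dots,S-1\}$. At the end, charge $2$ per unit of shortage at the first facility and $1$ at the second.

Let $j$ be an integer with $1\le j\le S/2$. At $y_1=S-j$ the marginal saving at the first facility drops from $2j/S$ to $(2j-2)/S$. For $S-2j<y_2<S-2j+1$ the marginal saving at the second is $(2j-1)/S$. Each such allocation is therefore the only optimal one for its total. So every optimal rule has at least $\lfloor S/2\rfloor$ pieces. With two state variables and fixed rational data, the worst-case order is thus $K^{N-2}$ for equally likely outcomes and $K^{2^{N-2}-1}$ in general.

The larger order also occurs in a single-commodity inventory network. Take case (b) of Theorem 2 with $r=2$. Use three facilities with stocks
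$$y_1=\tfrac12(u_0-u_1),\qquad y_2=\tfrac12(u_0+u_1),\qquad y_3=-y_1,$$
measured from a large reference level. The three forms in $\Lambda(1)$ become $y_1$, $y_2$ and $y_2+y_3$. In each period, random arc capacities decide which of these stocks are sent to a depot, and the others leave the system. The depot meets a demand $\alpha$ and divides what remains between facilities 1 and 2. Facility 3 is filled from outside.

The relation $y_3=-y_1$ is enforced by one extra outcome. In it, facilities 1 and 3 must empty themselves to meet a prescribed demand exactly, and the depot receives a fixed amount. This changes each expected cost only by a positive factor and an additive constant. Hence the optimal rule of this fixed network needs at least a constant times $K^{2^{N-2}-1}$ pieces.

Finally, the examples can be recast in the conditional probability E-model of chance-constrained programming, following the device of [11]. Write their constraints as inequalities. Add to stage $t-1$ a vacuous constraint whose right-hand side is a nonnegative code for $\xi_t$, the code for $\xi_2$ being $s$ itself. Given the earlier right-hand sides, each constraint then holds with conditional probability $0$ or $1$. For any positive probability levels, the chance-constrained program is therefore the original one. The lower bounds of Theorem 2 thus apply to the model of Charnes and Kirby [4], in cases where their assertion of piecewise linearity is true.

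Several ingredients above have antecedents. Early results on the form of decision rules are surveyed by Garstka and Wets [7]. The polyhedral form of $V_t$ for finite distributions is the basis of nested decomposition [1]. Forcier, Gaubert and Leclère [6] propagate polyhedral complexes through the stages of programs with random costs, and obtain polynomial-time results when the dimensions and horizon are fixed. Estimates of the type (3) are familiar from linear quantifier elimination [13]. Murty [9] and Carstensen [3] gave parametric linear programs with exponentially many pieces as the size of the program grows. The multiplication of pieces under composition of sawtooth maps is used by Telgarsky [10]. Bounds on denominators and on proximity that do not depend on the number of scenarios, akin to the claim in the proof of Theorem 3, appear in [2] and [5]. What is added here is the saving in (C) and the construction that attains the resulting exponents.

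Two limits should be kept in mind. First, pieces have been counted as distinct affine functions. One function may serve on several regions, so the lower bounds also apply to the number of convex regions of a rule, but its exact order is not determined here. Second, the results concern exact optimality. They show that an exact description of $V_2$ by cuts can require on the order of $K^{r+r^2+\cdots+r^{N-2}}$ cuts. They do not conflict with the much smaller bounds known for approximate solutions, such as those of Lan [8].
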